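# The Exact Convergence Rates of DIRECT and Infinite-Metric GP Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the convergence rates of DIRECT and of its Gaussian process descendant IMGPO. At a generic smooth interior maximum, DIRECT with zero tolerance has regret $\exp(-\Theta(\sqrt N))$ after $N$ evaluations, and no rule for setting the tolerance improves this order. We give matching upper and lower bounds as a function of the tolerance, both for individual functions and in the Lipschitz worst case, where zero tolerance costs the *square* of grid search.

IMGPO adds a screening step intended to make convergence exponential. We prove that this step can destroy convergence instead. In every dimension $D\ge2$, with a correctly specified Matérn-$\nu$ prior and $\nu>2$, the regret is at least $(\log N)^{-1/(\nu-2)-o(1)}$ with positive probability, and the exponent is sharp. With a maximum-likelihood prior variance, IMGPO can fail to converge even on a concave quadratic.

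## 1 Introduction

Let $f:\Omega=[0,1]^D\to\mathbb R$ be a deterministic black-box function with maximum $f^*=f(x^*)$. The regret after $N$ evaluations is $r_N=f^*-f^+$, where $f^+$ is the best value seen.

A known Lipschitz constant gives an upper bound on $f$ in each cell of a partition, and one can refine the cell with the largest bound. DIRECT [1] does this for all Lipschitz constants at once. It is among the most widely used global optimization methods, and it is known in practice to refine solutions slowly [2]. Its standard guarantee is convergence in the limit [3, 4].

Kawaguchi, Kaelbling and Lozano-Pérez [4] isolated the quantity that governs such methods: the number of cells divided per iteration, which they call the *infinite-metric exploration loss*. Their algorithm IMGPO uses a Gaussian process (GP) to reduce this loss without any auxiliary optimization. Their regret bound is $O(\lambda^N)$, but $\lambda$ depends on the loss, which they do not bound by a constant. This leaves two questions. What does it cost to consider all bounds at once? Does the GP remove that cost?

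We answer both. The table shows the main cases. A smooth peak is a unique nondegenerate interior maximum, located outside a fixed null set.

| Method | Objective | Regret |
|---|---|---|
| DIRECT, zero tolerance | smooth peak | $\exp(-\Theta(\sqrt N))$ |
| DIRECT, small fixed tolerance | smooth peak | $N^{-2/D+o(1)}$ |
| DIRECT, zero tolerance | Lipschitz, worst case | $\Theta(N^{-1/(2D)})$ |
| DIRECT, fixed positive tolerance | Lipschitz, worst case | $\Theta(N^{-1/D})$ |
| IMGPO, true Matérn-5/2 prior | smooth peak, Hessian in an open cone | $(\log N)^{-2+o(1)}$ |
| IMGPO, estimated variance | quadratic, Hessian in that cone | does not tend to 0 |

The pseudocode of IMGPO admits a second reading (Section 3.3). We analyze that reading too, and its rate is $\exp(-\Theta(\sqrt N))$.

## 2 Gaussian Process Optimization

We use the centered Matérn kernel $v\kappa_l$, where $v$ is the variance, $l$ is the length scale and $\kappa_l(x,x)=1$. Its spectral density is proportional to $(l^{-2}+|\omega|^2)^{-\nu-D/2}$. Throughout, $\nu>2$; the experiments of [4] use $\nu=5/2$.

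Let $\mu$ and $\sigma$ be the posterior mean and standard deviation. Write $\sigma=\sqrt v\,\bar\sigma$, so that $\mu$ and $\bar\sigma$ do not depend on $v$. The $M$th upper confidence bound (UCB) computed by IMGPO is
$$\mathcal U(x)=\mu(x)+\varsigma_M\sigma(x),\qquad \varsigma_M^2=2\log\frac{\pi^2M^2}{12\eta},$$
where we take $0<\eta\le1/2$. It is *valid* if $\mathcal U(x)\ge f(x)$.

We need three standard facts [5, 6, 7, 8].

- **(G1)** $\sigma^2(x)$ is the least prior variance of $f(x)$ minus a linear combination of the observed values.
- **(G2)** The reproducing kernel Hilbert space of $\kappa_l$ on $\Omega$ is the Sobolev space $H^{\nu+D/2}$, with norms uniformly equivalent for $l$ in a compact subset of $(0,\infty)$. For $f$ in this space, $|f-\mu|\le\|f\|\bar\sigma$. If $\mathbf f$ is the vector of observations and $\mathbf K$ is the Gram matrix of $\kappa_l$, then $\|\mathbf f\|_\infty^2\le\mathbf f^T\mathbf K^{-1}\mathbf f\le\|f\|^2$.
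- **(G3)** Sample paths are $C^2$, and every $C^2(\Omega)$-neighborhood of a polynomial has positive probability.

Applying (G2) to a smooth bump of radius $\rho\le1$ gives
$$\bar\sigma(x)\ge c\rho^\nu\quad\text{if no observation lies within distance }\rho\text{ of }x.\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3 Infinite-Metric Optimization

### 3.1 Overview

Although DIRECT is defined through linear bounds, it refines the best cell for every *convex* modulus of continuity. It therefore reaches generation $k$ of the partition near a smooth peak in $O(k)$ iterations. The same property forces it to perform order $k$ divisions at each of order $k$ scales. Thus one observation explains both its speed and its waste.

IMGPO discards a cell when the GP predicts that its children are worse than a cell of the next depth. That deeper cell may be discarded for the same reason. We construct an infinite chain of such rejections whose first cell contains $x^*$. The chain holds for as long as the GP predictions remain accurate.

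### 3.2 Description of the Algorithms

Both algorithms maintain a partition of $\Omega$ into boxes, called *leaves*, and begin by evaluating the center of $\Omega$. For a cell $E$, we write $f(E)$ for the value at its center and $d(E)$ for its *size*, which is half its diagonal.

**DIRECT.** Iteration $t$ has a tolerance $\tau_t\ge0$. A leaf $E$ is *potentially optimal* if, for some slope $K>0$,
$$f(E)+Kd(E)\ge f(E')+Kd(E')\quad\text{for all leaves }E',\tag{2}$$
$$f(E)+Kd(E)\ge f^++\tau_t.\tag{3}$$
For each size that has a potentially optimal leaf, one such leaf is divided, and the new centers are evaluated.

**IMGPO.** Cells are trisected along coordinates $1,\dots,D$ in cyclic order. The *depth* of a cell is the number of trisections that produced it. Each leaf has a *label*, which is either its true value or a UCB computed at its creation. An iteration has three steps.

1. *Selection.* Scan the depths from shallow to deep, and at each take the leaf with the largest label. If that label is below the value of the previous candidate, this depth has no candidate. Otherwise, if the label is a UCB, replace it by the true value and try this depth again. If it is a true value, the leaf is the *candidate* of its depth.
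2. *Screening.* Scan the candidates from shallow to deep. Suppose that the next candidate is $\xi$ levels deeper and that $\xi$ is within the current look-ahead limit, which always lies in $[1,\Xi_{\max}]$. Discard the present candidate if the UCBs at the centers of its $3^\xi$ descendants at that depth are all below the value of the next candidate.
3. *Division.* Divide the survivors from shallow to deep, skipping any whose value is below that of a child just evaluated. A middle child inherits its parent's value. A side child is evaluated if its UCB is at least $f^+$, and is labeled with that UCB otherwise.

The deepest candidate always survives, and the shallowest survivor is always divided. The center of a divided cell has always been evaluated.

### 3.3 Technical Details

A *$k$-cube* is a cube of the regular partition of $\Omega$ with side $3^{-k}$. The centers of the $k$-cubes form the grid $\mathcal G_k$, and these grids are nested. A cell has *generation* $k$ if its longest side is $3^{-k}$.

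For DIRECT we allow any deterministic division rule that trisects one longest side and possibly trisects the middle piece along further sides of that length. This includes the rules of [1] and [9]. The size of a generation-$k$ cell may also be taken to be that of a $k$-cube, which gives the locally biased version [10]. As in [9, 10], we divide one leaf per size. The original version divides all tied leaves, and is identical when there are no ties.

In all cases the following properties hold.

- **(P1)** Between iterations, every evaluated point is the center of a leaf. Dividing a cell of generation $k$ creates at most $2D$ new centers, all in $\mathcal G_{k+1}$, and cells of generation $k$ or $k+1$.
- **(P2)** Each $k$-cube either has been divided or lies inside a leaf.
- **(P3)** At most $C(1+3^kR)^D$ of the generation-$k$ cells ever created meet a given ball of radius $R$.

There are at most $D$ sizes per generation. Hence the number $N_t$ of evaluations after $t$ iterations is at most $Ct^2$.

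The description and Figure 1 of [4] apply screening at every depth, and the figure has three rejections in one iteration. We call this *full screening*. The printed pseudocode places a `break` after a rejection. Read literally, it discards at most one candidate per iteration, which we call *single screening*.

### 3.4 Relationship to Previous Results

The asymptotic behavior of DIRECT is studied in [1, 11], and finite-time upper bounds for a family of methods containing it appear in [12]. Jones and Martins [2] document its slow refinement under the name "global drag". We know of no earlier matching bounds.

Counting near-optimal cells is the method of Munos [3]. At a smooth peak, his DOO converges exponentially given the modulus, and his SOO achieves $e^{-c\sqrt N}$ without it. SequOOL [13] achieves $e^{-cN/\log N}$, and Fiegel et al. [14] observe that a modified schedule achieves $e^{-cN}$. Our lower bounds therefore measure the cost of particular selection rules.

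Among GP methods, de Freitas et al. [15] obtain $\exp(-cN/(\log N)^{D/4})$ by dense sampling. BaMSOO [16] has a polynomial guarantee, and BOO [17] has the guarantee $O(N^{-\sqrt N})$. Bull [18] showed that estimated hyperparameters can make expected improvement inconsistent. Our maximum-likelihood result uses the same shrinkage of the estimated variance, but the obstruction here is different and also occurs with the true prior.

## 4 Analysis

This section states the results. The proofs are in the supplementary material. Write $\Delta=f^*-f$. Let $N(r)$ be the number of evaluations at the end of the first iteration after which the regret is at most $r$.

**Assumption 1.** (Peak of order $\alpha$) There are $a,b,\alpha>0$ with $a|x-x^*|^\alpha\le\Delta(x)\le b|x-x^*|^\alpha$ on $\Omega$.

Such functions satisfy the assumptions of [4]. A smooth peak has $\alpha=2$.

**Definition 1.** (Resolution) Let $\delta(r)=3^{-k}$, where $\mathcal G_k$ is the first grid containing a point with $\Delta\le r$.

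Under Assumption 1, $r\le C\delta(r)^\alpha$ whenever $k\ge1$. By the Borel–Cantelli lemma, almost every $x^*$ is at distance at least $3^{-k}k^{-2}$ from $\mathcal G_k$ for all large $k$. For such $x^*$, we have $\delta(r)=r^{1/\alpha+o(1)}$.

**Theorem 1.** (DIRECT on individual functions) Let Assumption 1 hold with $\alpha>1$, and let $\delta=\delta(r)$ be sufficiently small.

(a) For every sufficiently small constant tolerance $\tau\ge0$,
$$N(r)\asymp\Lambda\left(\Lambda+\frac{\tau^{D/\alpha}}{\delta^D}\right),\qquad \Lambda=\log\frac1{\max(\delta,\tau^{1/\alpha})}.$$

(b) For any tolerances $\tau_t\ge0$, even adaptively chosen, $N(r)\ge c\log^2(1/\delta)$.

All constants and thresholds depend only on $D,\alpha,a,b$.

**Theorem 2.** (DIRECT in the worst case) Let $r$ be sufficiently small.

(a) Over 1-Lipschitz functions, uniformly in the constant tolerance $\tau\ge0$,
$$\sup_fN(r)\asymp r^{-D}\min\left\{r^{-D},\,1+\log_+\frac r\tau\right\}.$$

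(b) Let $\tau=0$ and $\alpha<1$. Over functions satisfying Assumption 1, with $a,b$ fixed and $b/a$ sufficiently large,
$$\sup_fN(r)\asymp r^{-2D(1-\alpha)/\alpha}.$$

**Remark 1.** (The effect of the tolerance) The choice $\tau\asymp r$ simultaneously gives the best local cost available to DIRECT and the optimal Lipschitz cost $r^{-D}$. The proof of Theorem 1(a) needs only $\tau_t\asymp\tau$. It therefore covers the usual rule $\tau_t=\varepsilon|f^+|$ when $f$ is bounded away from zero.

**Theorem 3.** (IMGPO with full screening) For every $D\ge2$ there is a nonempty open cone $\mathcal O$ of negative definite matrices such that the following hold for all $\nu>2$, $\eta$ and $\Xi_{\max}$.

(a) Let $f$ be drawn from a Matérn-$\nu$ prior, and let IMGPO use that prior. Let $\mathcal E$ be the event that $f$ has a unique maximizer, lying in the interior, with $\nabla^2f(x^*)\in\mathcal O$. Then $\Pr(\mathcal E)>0$. Almost surely on $\mathcal E$, for all large $N$,
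$$r_N\ge(\log N)^{-1/(\nu-2)}(\log\log N)^{-C}.$$
On $\mathcal E$, outside an event of probability at most $\eta$, we also have $r_N=O\big((\log N)^{-1/(\nu-2)}\big)$.

(b) Let $f(x)=f^*+\frac12(x-x^*)^TH(x-x^*)$ with $H\in\mathcal O$. After each iteration, choose $l$ in a fixed compact subset of $(0,\infty)$ and set $v$ to its maximum-likelihood value $\mathbf f^T\mathbf K^{-1}\mathbf f/N$. Then $\inf_Nr_N>0$ for almost every $x^*\in\Omega$.

**Remark 2.** (The published bound) Theorem 1 of [4] asserts regret at most $Ce^{-cn/\bar\rho_t}$ with probability $1-\eta$. Here $n$ counts divisions and $\bar\rho_t$ is the largest running average of the exploration loss. Iteration $t$ divides at most $t$ cells, so $\bar\rho_t\le\sqrt n$ and the assertion implies $r_N\le Ce^{-c\sqrt N}$. For full screening, Theorem 3(a) contradicts this whenever $\eta<\Pr(\mathcal E)$. The gap is in Lemma 3 of [4], which charges a rejection to the division of the dominating cell. That cell need not be divided.

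**Theorem 4.** (IMGPO with single screening) Let Assumption 1 hold with any $\alpha>0$, and suppose that all UCBs are valid. Then $N(r)\asymp\log^2(1/\delta(r))$ for small $\delta(r)$, and the first $t$ iterations make $\Theta(t^2)$ divisions.

Thus single screening avoids the failure in Theorem 3, but its average exploration loss grows linearly.

## 5 A Worked Example

The failure of full screening comes from the following configuration.

**Definition 2.** (Trap) Let $A_0$ be a cube. For $h\ge1$, let $A_h,B_h,W_h$ be the three children of $A_{h-1}$, with common size $d_h$. They form a *trap* for a function $u$, with margin $m>0$, if for every $h\ge1$:

- **(T1)** $u(A_h)\ge u(B_h)+md_h$ and $u(B_h)\ge u(W_h)+md_h$;
- **(T2)** $u(B_{h+1})\ge u(B')+md_h$ for every child $B'$ of $B_h$.

The search follows the cells $A_h$, and each leftover leaf $B_{h+1}$ causes $B_h$ to be discarded.

Take $q(x,y)=6x^2-5xy+2y^2$ on $A_0=[-12,6]\times[-16,2]$. Smaller values of $q$ are better.

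| $h$ | center of $A_h$ | center of $B_h$ | $q(A_h)$ | $q(B_h)$ | $q(W_h)$ | best child of $B_h$ |
|---|---|---|---|---|---|---|
| 1 | $(-3,-7)$ | $(3,-7)$ | 47 | 257 | 269 | 71 |
| 2 | $(-3,-1)$ | $(-3,-7)$ | 41 | 47 | 197 | 47 |
| 3 | $(-1,-1)$ | $(-3,-1)$ | 3 | 41 | 127 | 27 |
| 4 | $(-1,-1)$ | $(-1,-3)$ | 3 | 9 | 13 | 9 |
| 5 | $(-1/3,-1)$ | $(-1,-1)$ | 1 | 3 | 31/3 | 3 |
| 6 | $(-1/3,-1/3)$ | $(-1/3,-1)$ | 1/3 | 1 | 31/9 | 1 |

Rows 5 and 6 then repeat, with coordinates divided by 3 and values by 9 each time. Every $q(B_{h+1})$ is below the last entry of row $h$. So $-q$ orders all the pairs in (T1) and (T2) correctly and strictly.

Now let $P=-q+\gamma(2x+y)$ with $\gamma>0$ small enough to preserve the comparisons for $h\le4$. From $h=5$ on, the successive steps of the path increase $2x+y$ by $2s,s,2s/3,s/3,\dots$, where $s=2/3$. These gains decrease strictly. The linear term therefore satisfies (T1) and (T2) for $h\ge5$ with a uniform margin, and $P$ has a trap.

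The maximizer of $P$ is $\frac\gamma{23}(13,22)$. It lies in the interior of $B_1=[0,6]\times[-16,2]$, the first discarded cell.

## 6 Conclusion

Considering all bounds at once costs DIRECT order $\log^2(1/r)$ evaluations at a smooth peak, and no choice of tolerance removes this cost. IMGPO does not remove it either. Single screening leaves the order unchanged, and full screening can make convergence slower than random search.

Several questions remain. We have not determined the exact rate of DIRECT at $\alpha=1$, the behavior of full screening for $D=1$, or the full set of Hessians that admit traps. Theorem 3 is asymptotic and the first trap may occur at a very fine scale, so it is compatible with the good benchmark results in [4].

---

# Supplementary Material

Section A treats DIRECT with any of the division rules in Section 3.3. Section B treats IMGPO.

## A. DIRECT with a Family of Division Procedures

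If $E$ is potentially optimal with slope $K$, then (2) and (3) give
$$Kd(E)\ge f^+-f(E)+\tau_t,\qquad d(E')\le d(E)+\frac{\Delta(E')}K\quad\text{for all leaves }E'.\tag{4}$$
Taking $K$ large shows that a largest leaf is divided in every iteration.

**Lemma 1.** (Convex moduli) Let $\varphi$ be convex and strictly increasing, with $\varphi(0)=0$. Let $E$ maximize $f(E)+\varphi(d(E))$ over the leaves. Suppose that this maximum is at least $f^++\tau_t$, or that a leaf smaller than $E$ is potentially optimal. Then a leaf with the size and value of $E$ is divided.

*Proof.* Write $d=d(E)$, and let $K>0$ be a subgradient of $\varphi$ at $d$. For any leaf $E'$ of size $d'$,
$$f(E')-f(E)\le\varphi(d)-\varphi(d')\le K(d-d'),$$
which is (2). In the first case, (3) follows from $Kd\ge\varphi(d)$.

In the second case, let $E'$ be the smaller leaf and $K'$ its slope. Adding the two instances of (2) gives $(K-K')(d-d')\ge0$, so $K\ge K'$. Then $f(E)+Kd\ge f(E')+K'd'\ge f^++\tau_t$. ∎

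**Lemma 2.** (Time to resolve a ball) Let Assumption 1 hold with $\alpha>1$. Put $L=2^\alpha b+1$, and let $0<\epsilon\le\min(R,1/2)$. Call an iteration *open* if $\tau_t\le R^\alpha$ or if it divides a cell of size less than $\epsilon/(2L)$. After
$$C\big((R/\epsilon)^D+\log(1/\epsilon)\big)\tag{5}$$
open iterations, every leaf meeting the ball $B(x^*,R)$ has size less than $\epsilon$.

*Proof.* Let $\varphi(d)=L(d^\alpha+R^\alpha d/\epsilon)$. A leaf $E$ of size $d\ge\epsilon$ that meets the ball has $\Delta(E)\le b(R+d)^\alpha$. Hence it satisfies
$$\varphi(d(E))-\Delta(E)\ge R^\alpha.\tag{6}$$
Every cell satisfying (6) has size $d\ge\epsilon/(2L)$. By Lemma 1, each open iteration divides a cell satisfying (6) until the conclusion holds.

The center of such a cell is within $C(d+R(d/\epsilon)^{1/\alpha})$ of $x^*$.  By (P3), the generation with sizes of order $d$ contains at most
$$C\Big(1+(R/\epsilon)^D(\epsilon/d)^{D(1-1/\alpha)}\Big)$$
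such cells. Since $\alpha>1$, the second terms form a geometric series. Summing gives (5). ∎

**Lemma 3.** (Cost of $t$ iterations) In the setting of Lemma 2, let $c_0\le1/2$ be a small constant, let $t$ be large, and put $s=c_0t^{1/D}$. Let $J$ be a set of integers in $[\log_3s,c_0t]$. Suppose that, for each $j\in J$, at least $t$ iterations have been open for $(R,\epsilon)=(s3^{-j},3^{-j}/2)$. Then at least $ct|J|$ points have been evaluated.

In particular, for a small constant tolerance,
$$N_t\ge ct\min\{t,\log(1/\tau)\}.\tag{7}$$

*Proof.* For small $c_0$, the bound (5) is at most $t$. So every leaf meeting $B(x^*,s3^{-j})$ has generation greater than $j$. By (P2), all points of $\mathcal G_j$ in this ball have been evaluated. At least $cs^D$ of them lie outside $\mathcal G_{j-1}$, and these sets are disjoint for different $j$.

For (7), take all $j$ in the stated interval with $s3^{-j}\ge\tau^{1/\alpha}$. ∎

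**Proof of Theorem 1.** Write $\delta=3^{-k}$ and $R_\tau=\tau^{1/\alpha}$. Let $T$ be the first iteration that finds a point with $\Delta\le r$. Every such point is within $C\delta$ of $x^*$. We first show that
$$T\asymp k+(R_\tau/\delta)^D\asymp\Lambda+(R_\tau/\delta)^D.\tag{8}$$

The upper bound is Lemma 2 with $R=\max(C\delta,R_\tau)$ and $\epsilon=\delta/2$.

For the lower bound, (P1) shows that the successful point arises from dividing a cell $E$ of generation at least $k-1$. Thus $T\ge k$ and $d(E)\le C\delta$. If $R_\tau/\delta$ is bounded, this suffices.

Otherwise, take an ancestor cube of $E$ with side of order $R_\tau$. At iteration $T$, every leaf in it has $\Delta\le C\tau$. By (4), each such leaf has size at most $Cd(E)\le C\delta$. So this ancestor contains at least $c(R_\tau/\delta)^D$ divided cubes of a single size. Only one of them can be divided per iteration, which proves (8).

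The lower bound in (a) now follows from (7), since $\min\{T,\log(1/\tau)\}\ge c\Lambda$.

For the upper bound, suppose first that $R_\tau\le\delta$. Then $T\asymp\Lambda$ and $N_T\le CT^2$. If instead $R_\tau>\delta$, apply (4) with $E'$ a largest leaf. All sizes divided in one iteration are then within a factor $1+C/\tau$ of each other. There are $O(\log(1/\tau))=O(\Lambda)$ such sizes, so $N_T\le C\Lambda T$.

For (b), the ancestor cubes of the successful point in generations $\lceil k/2\rceil,\dots,k-1$ are divided in $t=\lfloor k/2\rfloor$ different iterations. For large $k$, these iterations are open for every $j\le c_0t$, whatever the tolerances. Lemma 3 gives $N(r)\ge ck^2$. ∎

**Proof of Theorem 2(a).** While the regret exceeds $r$, a leaf containing $x^*$ has size $d_*>r$. There are $O(r^{-D})$ cells of size greater than $r/2$, and every iteration divides a largest leaf. So there are $O(r^{-D})$ iterations and $O(r^{-2D})$ evaluations.

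Suppose that a cell of size $d\le r/2$ is divided with slope $K$. Comparing it with the leaf containing $x^*$ gives $K(d_*-d)\le d_*$, so $K\le2$. By (4), $d\ge\tau/2$. Each iteration therefore divides $O(1+\log_+(r/\tau))$ such cells. This proves the upper bound.

For the lower bound, run DIRECT on $f_0(x)=-r|x|^2/D$. Choose $k$ with $12r<3^{-k}\le36r$, and stop after $t=3^{kD}-1$ iterations. Some $k$-cube is still undivided. By (P1) and (P2), it contains an open ball $B(y,3r)$ with no evaluated point.

The function $f=\max\{f_0,\,2r-|x-y|\}$ is 1-Lipschitz and equals $f_0$ outside that ball. So the run on $f$ is identical, and its regret is at least $2r$.

Dividing $f_0$ and the tolerance by $r$ does not change the run. If $\tau/r$ is small, (7) gives $N_t\ge ct\min\{t,\log(r/\tau)\}$. Otherwise, $N_t\ge t$ suffices. ∎

**Proof of Theorem 2(b).** For the upper bound, put $\epsilon=(r/b)^{1/\alpha}$ and $\varphi(d)=2b\epsilon^{\alpha-1}d$. While the regret exceeds $r$, a leaf containing $x^*$ has size $d>\epsilon$ and satisfies $\varphi(d)-\Delta\ge r$. By Lemma 1, each iteration divides a cell satisfying this inequality.

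Such cells have $d\ge\epsilon/2$. By (P3), a generation contains at most $C\min\{d^{-1},(d/\epsilon)^{1/\alpha-1}\}^D$ of them. The sum is $O(\epsilon^{-(1-\alpha)D})$, and $N_t\le Ct^2$ gives the upper bound.

For the lower bound, let $\epsilon=3^{-k}$, let $x_0$ be the center of $\Omega$, and put $\beta=\epsilon^{\alpha-2}$. Run DIRECT on
$$f_0(x)=-\min\{|x-x_0|^\alpha,\ \beta|x-x_0|^2\}.$$
Then $f^+=0$ throughout. Fix a $k$-cube sharing a face with the central one. By (4), dividing it requires $K\ge c\epsilon^{\alpha-1}$, and hence all leaves must have size $O(\epsilon^{1-\alpha})$. It therefore remains undivided for $t=\lfloor c\epsilon^{-(1-\alpha)D}\rfloor$ iterations.

This cube contains an open ball $B(y,\epsilon/4)$ with no evaluated point. For a large constant $C_1$, the function
$$f=\max\{f_0,\ \epsilon^\alpha-C_1|x-y|^\alpha\}$$
equals $f_0$ outside that ball. It satisfies Assumption 1 at $y$ with constants independent of $\epsilon$, and its regret after $t$ iterations is $\epsilon^\alpha$. Multiplying $f$ by a constant places it in the given class. It remains to show that $N_t\ge ct^2$.

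The leaf centered at $x_0$ is divided in every iteration, as a small slope shows. Let $s=c_0t^{1/D}$, $\sqrt t\le j\le c_0t$ and $R=s3^{-j}$. After $Dj\le t/2$ iterations, all leaves meeting $B(x_0,R)$ have size $O(R)$.

Take $K=C_2\beta R^23^j$ with $C_2$ large. For large $t$, we have $K\le1$. A leaf $E$ of size $d\ge3^{-j}/2$ that meets the ball satisfies $f_0(E)+Kd\ge\beta R^2$. Any cell satisfying this inequality has $d\ge3^{-j}/C_2$, and its center is within $C(d+R\sqrt{3^jd})$ of $x_0$. By (P3), there are at most $C(j+s^D)\le t/2$ such cells.

Lemma 1 now shows that every point of $\mathcal G_j\cap B(x_0,R)$ is evaluated by iteration $t$. Summing over $j$ as in Lemma 3 gives $N_t\ge ct^2$. Finally, choose $\epsilon^\alpha\asymp r$. ∎

## B. IMGPO with Its Concrete Division Procedure

We use the following consequence of the selection step:

> **(S)** If a leaf $E$ has label at least $f(E)$, then some candidate no deeper than $E$ has value at least $f(E)$.

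Every iteration divides a cell and computes $O(t)$ UCBs. So a UCB in iteration $t$ has index $2(t-1)\le M\le Ct^2$.

**Lemma 4.** (Accurate predictions keep a trap closed) Suppose that $f$ has a trap with margin $m$ in a $k$-cube $A_0$. Suppose that, through iteration $t$, every UCB used to label a child of $A_{h-1}$, or computed at a child of $B_h$ to screen $B_h$, is within $md_h/3$ of $f$. With full screening, no $B_h$ or $W_h$ is divided through iteration $t$.

*Proof.* Consider the first iteration that divides one of these cells. At its start, all existing cells $B_h$ and $W_h$ are leaves.

The cell $W_h$ is not a candidate, because the label of $B_h$ exceeds $f(W_h)$. Suppose that $B_h$ is a candidate. Then $A_h$ is not a leaf, because its label would exceed $f(B_h)$. So $B_{h+1}$ exists and is a leaf.

The label of $B_{h+1}$ is at least $f(B_{h+1})-md_h/3$. By (T2) for the middle child of $B_h$, this exceeds $f(B_h)$. The next depth therefore has a candidate with value at least $f(B_{h+1})-md_h/3$. By (T2), that value exceeds the UCBs of all three children of $B_h$. Thus $B_h$ is discarded, a contradiction. ∎

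**Lemma 5.** (Quadratic traps) For every $D\ge2$, some strictly concave quadratic $P$ has a trap such that $A_1$ is the middle child and the maximizer of $P$ is an interior point of $B_1$ other than its center.

*Proof.* Section 5 gives the case $D=2$. For $D\ge3$, take $A_0=[-9/2,9/2]^D$ and
$$P(x)=\sum_{i=1}^D(p_ix_i-a_ix_i^2)+x_1\sum_{i=2}^Db_ix_i.$$
Put $\theta_i=1/(2i)$ and $\beta=\sum_{i\ge2}b_i$, and choose
$$(a_i,b_i,p_i)=(20+\theta_i,\ 22+2\theta_i,\ 34+\theta_i)\quad(1<i<D),$$
$$(a_D,b_D,p_D)=(10,28,-6),\qquad a_1=\tfrac34\beta+12,\qquad p_1=a_1+32.$$
Note that $\beta\ge50+2\theta_2$.

*The maximizer.* The Schur complement $S=a_1-\sum_{i\ge2}b_i^2/(4a_i)$ is at least $13+10(D-2)$, so $P$ is strictly concave. At $z=(3/2,\dots,3/2)$, the gradient $g$ has $g_1=8$, $g_i=7+\theta_i$ for $1<i<D$, and $g_D=6$. The maximizer is $z+X$, where
$$X_1=\frac{8+\sum_{i\ge2}b_ig_i/(2a_i)}{2S}\in(0,1),\qquad X_i=\frac{g_i+b_iX_1}{2a_i}\in(0,2).$$
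It is a noncentral interior point of $B_1=[3/2,9/2]\times[-9/2,9/2]^{D-1}$.

*The first $D$ steps.* Let $A_h$ be the middle child, which has value $0$. Center $B_h$ at $3e_h$ for $h<D$, and $B_D$ at $-3e_D$. Then
$$P(B_1)=24-\tfrac92\beta,\qquad P(B_h)=-78-6\theta_h\quad(1<h<D),\qquad P(B_D)=-72.$$
These values are negative and strictly increasing. Also, $P(W_h)=P(B_h)-6|p_h|$. This gives (T1). We check (T2) in three cases.

- For $h=1$, the better side child has value $P(B_2)+P(B_1)+9b_2$, and $P(B_1)+9b_2\le-3+9\theta_2<0$.
- For $1<h<D$, coordinates $h$ and $h+1$ are uncoupled, so the middle child of $B_h$ is its best child.
- For $h=D$, the children have values $-72$, $-124$ and $-20-2a_1$. The cell $B_{D+1}$ defined next has value $0$.

*The remaining steps.* Always choose $A_h$ in the positive direction, and let $B_h$ be the middle child. The steps are $se_1,\dots,se_D$ for $s=1,1/3,1/9,\dots$.

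The cells $A_h$ and $B_{h+1}$ have the same center. So (T2) compares the gain $P(A_h)-P(B_h)$ with the largest gain from the center of $B_h$ to a child of $B_h$. Divided by $s$, these gains are as follows.

| Step | Gain of the step | Largest gain to a child of $B_h$ |
|---|---|---|
| $se_1$ | $8+24s$ | $7+\theta_2+(7-\theta_2)s$ |
| $se_i$, $1<i<D$ | $7+\theta_i+(29+\theta_i)s$ | the gain of step $se_{i+1}$ |
| $se_D$ | $6+6s$ | $\max\{0,(8-20s)/3\}$ |

In the last row, the negative direction cannot help, because $\partial_1P=8+s(\beta/4-16)>0$ at the center of $B_h$.

In every row, the first gain exceeds the second uniformly over $0<s\le1$. This gives (T2) with a uniform margin. It also gives (T1), since concavity implies $P(B_h)-P(W_h)\ge P(A_h)-P(B_h)$. ∎

The next lemma finds this trap at many scales around a typical maximizer. A *digit* of $x^*$ is the vector of the ternary digits of its $D$ coordinates in one place.

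**Lemma 6.** (Recurring traps) There are an open cone $\mathcal O$, depending only on $D$, and a finite block of digits, depending on $D$ and $\nu$, with the following property. Call $k$ *marked* if the block occurs in $x^*$ at a prescribed position relative to place $k$.

Let $f\in C^2(\Omega)$ have a unique maximizer $x^*$, lying in the interior, with Hessian in $\mathcal O$. There is $c>0$ such that, for every large marked $k$ and $\epsilon=3^{-k}$, the following holds. If all UCBs in iterations $k,\dots,t$ satisfy
$$|\mathcal U(x)-f(x)|\le c\,\epsilon^{2-\nu}\bar\sigma(x),\tag{9}$$
then the regret after $t$ iterations is at least $c\epsilon^2$. This is uniform over length scales in a compact set.

For almost every $x^*$ and all large $j$, there is a marked $k\in[j,j+C\log j]$.

*Proof.* Let $A_0$ be the $k$-cube containing $x^*$.

*Digits after place $k$ produce a trap.* Rescale the quadratic $P$ of Lemma 5 to the unit cube. Let $m$ be its margin and $p^*$ its maximizer. The points compared at step $h$ lie in $A_{h-1}$, whose diameter is at most $6d_h$. So every function whose gradient is uniformly within $m/12$ of $\nabla P$ has the same trap, with margin $m/2$.

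Let $\mathcal O$ consist of the matrices $\lambda H$ with $\lambda>0$ and $H$ in a small neighborhood of $\nabla^2P$. Prescribe finitely many digits after place $k$ so that $y_k=3^kx^*\bmod1$ is close to $p^*$. If $\nabla^2f(x^*)=\lambda H$, then
$$y\mapsto\lambda^{-1}\epsilon^{-2}f\big(x^*+\epsilon(y-y_k)\big)$$
has gradient $H(y-y_k)+o(1)$, uniformly on the unit cube.

Hence $f$ has a trap in $A_0$ with margin of order $\epsilon$. Moreover, $x^*$ is at distance at least $c\epsilon$ from the boundary and the center of $B_1$. Until $B_1$ is divided, no interior point of it other than its center is evaluated. The regret is therefore at least $c\epsilon^2$ until then.

*Digits up to place $k$ make the GP accurate.* Put the origin at the center of $A_0$ and use $\epsilon$ as the unit of length. The ancestor cube $j$ generations above $A_0$ has center
$$z_j=\sum_{i=0}^{j-1}3^iw_i,\qquad w_i\in\{-1,0,1\}^D,$$
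where $w_i$ corresponds bijectively to the digit in place $k-i$.

Let $p=\lfloor\nu\rfloor$. We can choose finitely many $w_i$ so that no nonzero polynomial of degree at most $p$ vanishes at all the $z_j$. Indeed, further digits can extend the sequence from $z_j$ to any point of $z_j+3^j\mathbb Z^D$, and no nonzero polynomial vanishes on that lattice. So the dimension of the space of vanishing polynomials can be reduced until it is zero. Include these digits in the block.

Let $I$ denote interpolation of degree $p$ on a fixed unisolvent subset of these centers. They are all evaluated before $A_0$ exists. For $x,y\in A_0$, in the original coordinates, put
$$\mathcal Lu=(u-Iu)(x)-(u-Iu)(y).$$
This functional annihilates polynomials of degree at most $p$. Subtracting from $e^{i\omega\cdot x}$ its Taylor polynomial of degree $p$, or of degree $0$, gives
$$|\mathcal Le^{i\omega\cdot}|\le C\frac{|x-y|}\epsilon\min\{(\epsilon|\omega|)^{p+1},\ \epsilon|\omega|\}.$$
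The spectral density is at most $C|\omega|^{-2\nu-D}$, and $1<\nu<p+1$. Integrating the square of this bound and using (G1), we obtain
$$\bar\sigma(x)\le C\epsilon^{\nu-1}|x-y|\quad\text{whenever }y\text{ has been evaluated}.\tag{10}$$

For each UCB in Lemma 4, take $y$ to be the center of the parent cell. That cell is a candidate, so $y$ has been evaluated, and $|x-y|\le Cd_h$. These UCBs are computed after iteration $k$. By (9) and (10), their errors are at most $cC\epsilon d_h$. For small $c$, Lemma 4 shows that $B_1$ is not divided.

*Frequency.* Under Lebesgue measure the digits are independent and uniform. Testing disjoint blocks shows that $[j,j+C\log j]$ contains no marked index with probability at most $j^{-2}$, if $C$ is large. The Borel–Cantelli lemma completes the proof. ∎

IMGPO can divide a cell without making a new evaluation. To express the rate in terms of $N$, we show that it cannot do so too often.

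**Lemma 7.** (Iterations force evaluations) Suppose that $f\in C^2(\Omega)$ and
$$|\nabla f(y)|\ge3^{-j}j^{-2}\quad\text{for all }y\in\mathcal G_j\text{ and all large }j.\tag{11}$$
For large $t$, if all UCBs in iterations between $\sqrt t$ and $t$ are valid, then $N_t\ge t^{1/3}$.

*Proof.* Suppose that $N_t<t^{1/3}$. At least $t$ cells have been divided, so more than $t^{2/3}$ of them share a center $y$. These cells are nested. Hence there is $j\in[\sqrt t,t]$ with $y\in\mathcal G_j$ such that all cells centered at $y$ in generations $j$ through $j+\sqrt t$ have been divided.

Let $j+3\log_3t\le j'\le j+\sqrt t-1$. By (11) and Taylor's theorem, one of the points $y\pm3^{-j'-1}e_i$ has a larger value than $y$. It is the center of a side child whose middle sibling was divided. Its label is valid, so that sibling could not have been a candidate while the side child was a leaf. The side child was therefore divided, and its center was evaluated.

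This gives $\sqrt t-O(\log t)$ distinct evaluations, a contradiction. ∎

**Proof of Theorem 3(a).** The event $\mathcal E$ contains a $C^2$-neighborhood of a concave quadratic. So $\Pr(\mathcal E)>0$ by (G3).

We collect three almost sure properties.

1. On $\mathcal E$, the maximizer avoids the null set $Z$ excluded in Lemma 6. To see this, regard $f$ as a stationary field on $\mathbb R^D$. Its strict local maxima form a countable set, which meets $Z+y$ only for a null set of shifts $y$. By Fubini's theorem and stationarity, it meets $Z$ with probability zero.
2. Condition (11) holds. The gradient at a fixed point has a bounded density, so (11) fails at generation $j$ with probability $O(j^{-2D})$.
3. All but finitely many UCB computations satisfy
$$|f(x)-\mu(x)|\le0.8\,\varsigma_M\sigma(x).\tag{12}$$
Indeed, $x$ is determined by the earlier observations, so the $M$th failure probability is at most $e^{-0.32\varsigma_M^2}=O(M^{-1.28})$.

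By (12) and Lemma 7, $t^{1/3}\le N_t\le Ct^2$ for large $t$. It therefore suffices to prove both bounds with $t$ in place of $N$.

*Lower bound.* By (12), $|\mathcal U-f|\le C\sqrt{\log t}\,\bar\sigma$ in iterations $k,\dots,t$ once $k$ is large. Thus (9) holds whenever
$$9^{-k}\le c(\log t)^{-1/(\nu-2)}.$$
The least such index $j$ is of order $\log\log t$. Lemma 6 supplies a marked $k\in[j,j+C\log j]$. The regret is then at least $c9^{-k}$, which gives the claimed bound.

*Upper bound.* All UCBs are valid except on an event of probability at most $\frac12\sum_Me^{-\varsigma_M^2/2}=\eta$. Assume that they are valid, and put $\epsilon_t=C_1(\log t)^{-1/(2\nu-4)}$.

Consider an iteration in $[t/2,t]$ in which a leaf containing $x^*$ has size at least $\epsilon_t$. By (S), there is a candidate of size $d\ge\epsilon_t$ with $\Delta\le bd^2$. By Assumption 1, $\Delta\le Cd^2$ throughout that cell.

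The center $x$ of one of its side children is at distance at least $cd$ from all observations. By (1) and (12), for large $C_1$,
$$\mathcal U(x)\ge f^*-Cd^2+c\sqrt{\log t}\,d^\nu>f^*.$$
This point is tested at every look-ahead depth, so the candidate survives. Hence some cell of size at least $\epsilon_t$ is divided.

There are only $O(\epsilon_t^{-D})=o(t)$ such cells. By iteration $t$, a leaf containing $x^*$ therefore has size less than $\epsilon_t$. The center of its parent has been evaluated, so the regret is $O(\epsilon_t^2)$. ∎

**Proof of Theorem 3(b).** For almost every $x^*$, there are infinitely many marked indices and (11) holds. By (G2), $\|f\|\le F$ for a constant $F$ and all allowed length scales. Hence
$$|\mathcal U-f|\le(F+\varsigma_M\sqrt v)\bar\sigma,\qquad v\le F^2/N.$$
Also, a UCB is valid whenever $\varsigma_M\sqrt v\ge F$.

We claim that $\varsigma_M\sqrt v$ is bounded. If all observations are zero, then $v=0$ after the first update. Otherwise, (G2) gives $v\ge c/N$ from some iteration on.

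Suppose that $\log t>C_1N_t$, with $t$ and $C_1$ large. Then $\varsigma_M\sqrt v\ge F$ in all iterations between $\sqrt t$ and $t$. Lemma 7 gives $N_t\ge t^{1/3}$, a contradiction. So $\log t=O(N_t)$, and the claim follows from $v\le F^2/N$.

Since $\nu>2$, condition (9) now holds *forever* for every sufficiently large marked $k$. Fix one such $k$. Lemma 6 gives $r_N\ge c9^{-k}$ for all $N$. ∎

**Proof of Theorem 4.** We first prove the conclusion of Lemma 2 with every iteration counted as open.

Suppose that a leaf of size at least $\epsilon$ meets $B(x^*,R)$. By (S), some candidate of size $d\ge\epsilon$ has $\Delta\le b(R+d)^\alpha$. If it is discarded, the next candidate survives, is at least as good, and is at most $\Xi_{\max}$ levels deeper. If the survivor is skipped, then a larger divided cell has a child with a better value.

In every case, the iteration divides a cell of size $d'\ge c\epsilon$ within distance $C(R+d')$ of $x^*$. By (P3), the number of such cells is bounded by (5).

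Taking $R\asymp\epsilon\asymp\delta(r)$ shows that $O(\log(1/\delta(r)))$ iterations suffice. By (P1), this order is also necessary. The proof of Lemma 3 gives $N_t\ge ct^2$. Each division accounts for at most two evaluations, and there are at most $t^2$ divisions. Both assertions follow. ∎
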